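# Non-Adaptive Las Vegas Algorithm for Group Testing with an Optimal Number of Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider non-adaptive randomized group testing with $n$ items and $d$ defectives, where the decoder has to prove its answer. It may give up with small probability, but it may output a set only if no other set of the same or smaller size agrees with the tests.

With unlimited time this takes about $m^*=\max\{d\log_2(n/d),\ d\ln d/\ln^2 2\}$ tests, which is optimal unless individual testing is cheaper. The best published polynomial time decoders that prove their answers use up to $1/\ln 2\approx1.44$ times as many tests.

We close this gap for all $d$. We define certifiable test matrices, whose separability is witnessed by a system of weights. We construct such matrices with $(1+\varepsilon)m^*$ tests, and we find both the defective items and the weights in time $O(n\log n)$. When the number of defective items is known, this is a Las Vegas algorithm with an optimal number of tests. It also shows that a linear program of polynomial size decodes exactly at the optimal threshold.

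## 1 Introduction

Group testing goes back to Dorfman [11], who proposed in 1943 to screen army recruits for syphilis by mixing their blood samples. One test on a mixture tells whether any of its donors is infected, so for a rare disease a few tests can replace many. The same problem arises in DNA library screening, multiple-access communication and data streams. See [4] for a survey.

The setting is as follows. The items are $[n]=\{1,\dots,n\}$, and an unknown set $I$ of at most $d$ of them is *defective*. A *test* is a subset of $[n]$. Its answer is *positive* if it meets $I$ and *negative* otherwise. A *non-adaptive* algorithm fixes all its tests before it sees any answer, so the tests are the rows of an $m\times n$ binary *test matrix* $M$. The vector of answers $T(I,M)$ is the bitwise "or" of the columns in $I$. A set $J$ is *consistent* if $T(J,M)=T(I,M)$. When $n$ is large compared with $d$, a deterministic algorithm needs $\Omega(d^2\log n/\log d)$ tests [12]. A random matrix with $O(d\log n)$ rows works for each $I$ with high probability.

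Following Bshouty, Diab, Kawar and Shahla [6], call $M$ *$(I,d)$-separable* if $I$ is the only consistent set of size at most $d$. Call it *disjunct* for $I$ if every non-defective item lies in a negative test. Separability says that the answers determine $I$, but finding $I$ is then an instance of set cover. Disjunctness makes decoding immediate, but costs more tests.

The aim of [6] was a property that has both advantages. For matrices with independent entries (the RID model) they defined semi-disjunctness, which gives linear time decoding with about $ed\ln n$ tests. They noted that no polynomial time decoder was known for separable matrices, even when $|I|=d$. In that case $(1+o(1))d\log_2 n$ tests suffice for fixed $d$ [18]. The constants for disjunctness in the standard random models were later determined in [7].

The optimal number of tests over all designs is now known. Let
$$m^*=\max\left\{d\log_2\frac nd,\ \frac{d\ln d}{\ln^2 2}\right\}.$$
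Suppose that $I$ is a uniformly random set of size $d\le n/2$. Then every non-adaptive algorithm whose success probability is bounded away from zero does at least $(1-o(1))\min\{m^*,n\}$ tests. Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick [10] proved this for $d=n^\theta$, and Bay, Price and Scarlett [5, Corollary 2.1] extended it to all $d$. In [10] there is also a spatially coupled design with $(1+\varepsilon)m^*$ tests and a polynomial time decoder. That decoder is Monte Carlo: its output is probably $I$, but it does not establish that the answers exclude every other set.

Say that a decoder is *certifying* if on every input it either reports failure or outputs the unique smallest consistent set. When $|I|$ is known, such a decoder gives a Las Vegas algorithm, that is, one that is never wrong. The definite defectives (DD) rule [3] and the linear programming relaxation [17] both give certifying decoders, see [1]. For $d=n^\theta$, the best published guarantee for them is
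$$(1+o(1))\,\frac{\max\{\theta,1-\theta\}}{\ln^22}\,d\ln n$$
tests [15]. This exceeds $m^*$ for every $\theta<1/2$, and it does so by the factor $1/\ln2$ for $\theta\le0.409$.

In this paper we give a certifying decoder that uses $(1+\varepsilon)m^*$ tests, for every $\varepsilon>0$ and every $1\le d\le n/2$. It runs in time $O(n\log n)$, which is linear in the size of the sparse description of $M$. For each $I$ with $|I|\le d$ it outputs $I$ with probability at least $1-n^{-c}$, where $c=c(\varepsilon)>0$. Whenever it outputs a set $\hat I$, it has verified that
$$|J|\ \ge\ |\hat I|+c\,|J\triangle\hat I|\qquad\text{for every consistent }J.\tag{1}$$
So neither linear time nor zero error costs anything in the leading term of the number of tests.

Our matrix has $O(\log n)$ layers and uses no spatial coupling. In each layer the items are hashed into blocks, and inside a block into a constant number of symbols. The symbols are tested by a small random matrix with $b$ tests per symbol. One layer gives about $b$ nats of information on a defective item, and it is useless for that item with probability about $2^{-b}$. The information has to add up to $\ln(n/d)$, and the probabilities have to multiply to $1/d$. These two requirements give the two terms of $m^*$.

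A single block proves little, because the decoder does not know how many defective items it holds. Moreover, some defective items may be lost in almost all of their layers. We therefore weight the symbols so that the minimum weights of the blocks add up to a lower bound on the size of every consistent set.

Several ingredients are borrowed. Concatenation is due to Kautz and Singleton [16] and Forney [14], and hashing items into small subproblems is common in group testing, for example in [8]. Our weights are an analogue of the dual witnesses with which Feldman and Stein [13] showed that linear programming decodes expander codes at capacity. Confining exhaustive search to a small instance is the idea of [6]. In the analysis of one block, we treat nearby and distant solutions separately as in [9], with a union bound of the kind used in [2, 6, 18].

The result has two limits. If only the bound $|I|\le d$ is known, then (1) proves $|I\triangle\hat I|\le(d-|\hat I|)/c$, which gives certainty when $|\hat I|=d$. We do not determine the cost of certainty for smaller sets. Also, the constants that depend on $\varepsilon$ are very large.

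Section 2 defines certifiable matrices. Section 3 describes the small matrices. Section 4 gives the construction and the algorithm, and Section 5 lists open problems. The proof of the lemma on small matrices is in the Appendix.

## 2 $I$-Certifiable Matrix

In this section we define the certificate and show what it proves.

A *block* $B$ consists of a set of items, a *symbol* $\sigma_B(x)\in[q]$ for each item $x$ of this set, and an $L\times q$ binary matrix $G_B$. We write $x\in B$ if $x$ is an item of the block. The block has $L$ tests, and the $i$th of them contains the items $x\in B$ with $G_B(i,\sigma_B(x))=1$. From now on the rows of $M$ are the tests of a family of blocks.

For a set $J$ of items, let $S_B(J)$ be the set of symbols of the items of $J$ in $B$. The answers that $J$ gives to the tests of $B$ are $T(S_B(J),G_B)$. A set of symbols $S\subseteq[q]$ is *consistent in $B$* if $T(S,G_B)$ equals the observed answers of $B$.

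Give each symbol $\sigma$ of each block $B$ a weight $y_B(\sigma)\ge0$, and write $y_B(S)=\sum_{\sigma\in S}y_B(\sigma)$. Define
$$y(x)=\sum_{B\ni x}y_B(\sigma_B(x)),\qquad \mathrm{opt}_B=\min\{y_B(S): S\text{ is consistent in }B\}.$$
Let $I$ be a consistent set. The weights are a *certificate for $I$ with margin $\mu>0$* if

- **(C1)** $y(x)\le1$ for $x\in I$, and $y(x)\le1-\mu$ for $x\notin I$;
- **(C2)** $\sum_B\mathrm{opt}_B\ge|I|$.

If such weights exist, we say that $M$ is *$I$-certifiable* with margin $\mu$.

**Lemma 1.** *If $M$ is $I$-certifiable with margin $\mu$, then every consistent $J$ satisfies $|J|\ge|I|+\frac\mu2|J\triangle I|$. In particular, $M$ is $(I,|I|)$-separable.*

*Proof.* The set $S_B(J)$ is consistent in $B$ for every $B$. Since the weights are non-negative,
$$|J|-\mu|J\setminus I|\ \ge\ \sum_{x\in J}y(x)\ \ge\ \sum_By_B(S_B(J))\ \ge\ \sum_B\mathrm{opt}_B\ \ge\ |I|.$$
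Thus $|J|\ge|I|$, and hence $|J\setminus I|\ge|J\triangle I|/2$. ∎

A certificate also makes a linear relaxation exact. Introduce a variable $z_x\ge0$ for each item. The sum of the variables in a test is required to be at least $1$ if the test is positive, and $0$ if it is negative. For a set $R$ of tests, let $P_R$ be the convex hull of the non-negative *integer* vectors that satisfy the constraints of $R$. Consider the program
$$\mathrm{LP}_L:\qquad\text{minimize }\sum_xz_x\quad\text{subject to }z\in P_R\text{ for all }R\text{ with }|R|\le L.$$
It does not refer to the blocks, and $\mathrm{LP}_1$ is the usual relaxation [17].

For fixed $L$ the program has polynomial size. Indeed, the items fall into at most $2^L$ classes according to the tests of $R$ that contain them. The polyhedron $P_R$ is defined by $z\ge0$ and a bounded number of inequalities on the sums over these classes.

**Lemma 2.** *If $M$ is $I$-certifiable and its blocks have at most $L$ tests each, then the indicator vector of $I$ is the unique optimum of $\mathrm{LP}_L$.*

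*Proof.* Let $R$ be the set of tests of a block $B$. Every non-negative integer vector that satisfies the constraints of $R$ has $\sum_{x\in B}z_xy_B(\sigma_B(x))\ge\mathrm{opt}_B$. Therefore this inequality holds on $P_R$. Summing over the blocks and using (C1) and (C2), every feasible $z$ satisfies
$$\sum_xz_x\ge|I|+\mu\sum_{x\notin I}z_x.$$
The indicator of $I$ is feasible, so an optimal $z$ has sum $|I|$ and vanishes outside $I$. By Lemma 1 no set $I\setminus\{u\}$ with $u\in I$ is consistent, so some test contains $u$ and no other item of $I$. Hence $z_u\ge1$ for all $u\in I$, and equality must hold. ∎

## 3 $S$-Rigid Matrix

In this section we describe the matrix used inside a block. Fix $0<\varepsilon\le1/100$ such that $1/\varepsilon$ is an integer. For integers $b\ge1$ and $1\le\Lambda\le3b^2$ put
$$q=\lfloor e^{(1-4\varepsilon)b}\rfloor,\qquad L=\lceil b\Lambda/\ln2\rceil.\tag{2}$$
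Let $G$ be the following random $L\times q$ matrix. Each column makes $b$ independent uniform *draws* from the $L$ rows and has ones in the rows drawn. The columns are independent.

Let $\eta>0$ and $S\subseteq[q]$. We say that $G$ is *$S$-rigid* if every $S'$ with $T(S',G)=T(S,G)$ satisfies
$$t'\ \ge\ \begin{cases}4t/\varepsilon&\text{if }t\le\eta\Lambda,\\(1+3\varepsilon)t&\text{if }t>\eta\Lambda,\end{cases}\qquad\text{where }t=|S\setminus S'|,\quad t'=|S'\setminus S|.\tag{3}$$
In words, removing symbols from $S$ forces us to add more than we removed, and many times more if we removed only a few. If $G$ is $S$-rigid, then $S$ is the unique smallest set with its answers. The case $t=1$, $t'=0$ also shows that every symbol of $S$ has a *private* row, where it has a one and the other symbols of $S$ do not.

The following lemma is proved in the Appendix.

**Lemma 3.** *There are $\eta,\kappa\in(0,1/2)$ and $b_0$, depending only on $\varepsilon$, with the following property. For all $b\ge b_0$, $1\le\Lambda\le3b^2$ and $S\subseteq[q]$ with $|S|\le\Lambda$,*
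$$\Pr[G\text{ is not }S\text{-rigid}]\le2^{-(1-\varepsilon/2)b}+e^{-\kappa b\Lambda}.$$

## 4 A Certifying Algorithm with Linear Decoding Time

In this section we construct the test matrix, prove that it is certifiable, and then decode it.

The constants are chosen in the following order. Given $\varepsilon$, take $\eta$ and $\kappa$ from Lemma 3 and put
$$\alpha=\varepsilon^2/40,\qquad k=\lceil3/\alpha\rceil.$$
Then take $b$ large enough in terms of $\varepsilon$, and in particular so that
$$2k/\varepsilon\le\varepsilon\eta b^2.\tag{4}$$
Finally, $n$ is large enough in terms of $\varepsilon$ and $b$. All estimates are uniform in $d$ and $I$, and implied constants depend only on $\varepsilon$. Define
$$W=\max\left\{\ln\frac nd,\ \log_2d\right\},\quad r=\left\lceil\frac{(1+10\varepsilon)W}{b}\right\rceil,\quad K=\max\left\{1,\left\lfloor\frac d{b^2}\right\rfloor\right\},\quad\Lambda=\left\lfloor\frac{(1+\varepsilon)d}{K}\right\rfloor,$$
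and take $q$ and $L$ from (2). Then $m^*=dW/\ln2$ and $W\ge\frac12\ln n$, and $r=\Theta(\log n)$. Also $d/K<2b^2$, so $1\le\Lambda\le3b^2$. If $d\ge b^2$, then $d/K\ge b^2$ and $\Lambda\ge b^2$.

The matrix $M$ has $r$ *layers* of $K$ blocks each. In every layer, every item chooses a uniform block and a uniform symbol in $[q]$. Every block gets its own copy $G_B$ of the random matrix of Section 3. All these choices are independent. The number of tests is
$$m=rKL\le rK\Lambda\left(\frac b{\ln2}+1\right)\le(1+\varepsilon)^2\,\frac{d\,rb}{\ln2}\le(1+14\varepsilon)m^*.$$

We prove

**Theorem 1.** *Let $1\le d\le n/2$ and $|I|\le d$. With probability $1-n^{-\Omega(1)}$, the matrix $M$ is $I$-certifiable with margin $\varepsilon^2/4$.*

Since $L=O(1)$, Lemma 2 shows that a linear program of polynomial size recovers $I$ with the same probability. For the running time we prove more. We count arithmetic on $O(\log n)$-bit numbers at unit cost.

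**Theorem 2.** *For every $\varepsilon>0$ there are $c>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and $1\le d\le n/2$. There is a non-adaptive randomized algorithm that does at most*
$$(1+\varepsilon)\max\left\{d\log_2\frac nd,\ \frac{d\ln d}{\ln^22}\right\}$$
*tests, runs in time $O(n\log n)$, and has these two properties.*

1. *For every defective set and every outcome of its random choices, it outputs either FAIL or a consistent set $\hat I$ that satisfies (1).*
2. *For every $I$ with $|I|\le d$, it outputs $I$ with probability at least $1-n^{-c}$.*

*In particular, if $|I|$ is known and outputs of any other size are rejected, then the algorithm is never wrong.*

The table compares the coefficients of $d\ln n$ for certifying polynomial time decoders when $d=n^\theta$. The last column equals the lower bound of [10] for all algorithms.

| $\theta$ | Disjunct, RID | DD, near-constant column weight [15] | Theorem 2, $\varepsilon\to0$ |
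|---|---|---|---|
| $\to0$ | 2.718 | 2.081 | 1.443 |
| 0.1 | 2.718 | 1.873 | 1.298 |
| 0.2 | 2.718 | 1.665 | 1.154 |
| 0.3 | 2.718 | 1.457 | 1.010 |
| 0.4 | 2.718 | 1.249 | 0.866 |
| 0.5 | 2.718 | 1.041 | 1.041 |

Theorem 1 needs two lemmas. Fix $I$ with $|I|\le d$. A block $B$ is *good* if it contains at most $\Lambda$ defective items, their symbols are distinct, and $G_B$ is $S_B(I)$-rigid. Otherwise it is *bad*.

**Lemma 4.** *Let $u\in I$. The events that the block of $u$ is bad in layers $1,\dots,r$ are independent. Each has probability at most $p$, where $p=2^{-(1-\varepsilon)b}$ if $d\ge b^2$, and $p=2e^{-\kappa b}$ if $d<b^2$.*

*Proof.* Each event depends only on the choices made in its own layer. If $K=1$, then $\Lambda\ge d$, so the block has at most $\Lambda$ defective items. If $K\ge2$, the number of other defective items in the block is binomial with mean at most $d/K$, and $\Lambda\ge(1+\varepsilon/2)d/K$. By the Chernoff bound this number reaches $\Lambda$ with probability at most $e^{-\varepsilon^2b^2/12}$.

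Given at most $\Lambda$ defective items, two of them share a symbol with probability at most $\Lambda^2/q\le2^{-b}$. The matrix $G_B$ is independent of their symbols, so Lemma 3 bounds the probability that it is not rigid. Add the three bounds, using $\Lambda\ge b^2$ when $d\ge b^2$. ∎

For each block $B$, let $\hat S_B$ be the smallest set that is consistent in $B$, with ties broken lexicographically. In a good block, $\hat S_B=S_B(I)$. An item $x\in B$ has a *hit* in $B$ if $\sigma_B(x)\in\hat S_B$. Two kinds of items are exceptional:

- A defective item is *weak* if its block is bad in more than $\varepsilon^2r/4$ layers.
- A non-defective item is an *impostor* if it has at least $(1-\varepsilon)r$ hits.

When $d$ is large we cannot exclude such items, but we can show that they are well scattered.

**Lemma 5.** *With probability $1-n^{-\Omega(1)}$ all of the following hold.*

- **(P1)** *Every defective item is in a good block in at least $\varepsilon r$ layers.*
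- **(P2)** *Every block contains fewer than $k$ weak items. If $d<b^2$, there are no weak items.*
- **(P3)** *Every non-defective item shares its block with a weak item in fewer than $k$ layers.*
- **(P4)** *Every defective item shares its block with an impostor in fewer than $k^2$ layers.*

*Proof.* We first bound the probability of being exceptional. Let $A$ be the set of weak items. Let $A_\ell$ be the set of defective items whose block is bad in more than $\varepsilon^2r/5$ of the layers other than $\ell$. Then $A\subseteq A_\ell$, and $A_\ell$ is independent of layer $\ell$. By Lemma 4, for $u\in I$,
$$\Pr[u\in A_\ell]\le2^rp^{\varepsilon^2r/5}\le\begin{cases}2^{-\varepsilon^2br/6}\le n^{-2\alpha}&\text{if }d\ge b^2,\\2^{-r}&\text{if }d<b^2.\end{cases}\tag{5}$$

Let $\mathcal F$ consist of the choices of the defective items and all the matrices $G_B$. It determines $A$ and the sets $\hat S_B$. The choices of the non-defective items are independent of $\mathcal F$. In each layer $\sum_B|\hat S_B|\le d$, so a non-defective item has a hit there with probability at most
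$$\frac d{Kq}\le\frac{2b^2}q\le e^{-(1-5\varepsilon)b}.$$
Given $\mathcal F$, the probability that it has at least $(1-\varepsilon)r-1$ hits in any given set of layers is therefore at most
$$2^re^{-(1-5\varepsilon)b((1-\varepsilon)r-1)}\le e^{-(1-7\varepsilon)br}\le e^{-(1+2\varepsilon)W}\le\frac dn\,n^{-\varepsilon}.\tag{6}$$
The last step uses $W\ge\ln(n/d)$ and $W\ge\frac12\ln n$.

*Case 1: $d\le n^\alpha$.* This includes $d<b^2$. By (5) and (6), the expected number of weak items and impostors is $n^{-\Omega(1)}$. If there are none, then (P1)–(P4) hold.

*Case 2: $d>n^\alpha$.* Now $d\ge b^2$ and $1/K\le2b^2/d$.

For (P1), a given defective item has more than $(1-\varepsilon)r$ bad blocks with probability at most
$$2^rp^{(1-\varepsilon)r}\le2^{-(1-3\varepsilon)br}\le2^{-(1+6\varepsilon)W}\le\frac1d\,n^{-2\varepsilon}.$$
Here we used $W\ge\log_2d$ and $W\ge\frac12\ln n$. Take a union bound over $I$.

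By (5) and Markov's inequality, $|A_\ell|\le dn^{-\alpha}$ for all $\ell$, except with probability $rn^{-\alpha}$. For (P2), condition on a value of $A_\ell$ that satisfies this bound. A given block of layer $\ell$ receives at least $k$ members of $A_\ell$ with probability at most
$$(|A_\ell|/K)^k\le(2b^2n^{-\alpha})^k=O(n^{-3}).$$
Take a union bound over the $rK\le rn$ blocks.

For (P3), condition on $\mathcal F$ with $|A|\le dn^{-\alpha}$. In each layer, a non-defective item chooses a block with a weak item with probability at most $2b^2n^{-\alpha}$. It does so in at least $k$ layers with probability at most $(2b^2rn^{-\alpha})^k=O(r^kn^{-3})$. Take a union bound over the items.

For (P4), two given items share a block in at least $k$ layers with probability at most $(r/K)^k=O(r^kn^{-3})$. So, except with probability $O(r^k/n)$, no pair does.

Next fix $u\in I$ and condition on $\mathcal F$. An impostor that shares the block of $u$ in layer $\ell$ has at least $(1-\varepsilon)r-1$ hits in the other layers. By (6), a given non-defective item is an impostor and shares some block with $u$ with probability at most
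$$\frac rK\cdot\frac dn\,n^{-\varepsilon}\le2b^2r\,n^{-1-\varepsilon}.$$
These events are independent for different items. Hence at least $k$ of them occur with probability at most $(2b^2rn^{-\varepsilon})^k=O(r^kn^{-3})$. After a union bound over $u$, every defective item meets fewer than $k$ impostors, each in fewer than $k$ layers. ∎

**Proof of Theorem 1.** Assume (P1)–(P4). Call a block *clean* if it is good and contains no impostor. For $u\in I$, let $g(u)$ be the number of clean blocks that contain $u$. By (P1), (P4) and the definition of a weak item,
$$\begin{aligned}g(u)&\ge\varepsilon r-k^2\ge\varepsilon r/2&&\text{for all }u\in I,\\g(u)&\ge(1-\varepsilon^2/4)r-k^2\ge r/(1+\varepsilon^2/2)&&\text{if }u\text{ is not weak.}\end{aligned}\tag{7}$$

Each defective item spreads one unit of weight evenly over its clean blocks. The other symbols of those blocks get slightly less. Precisely,
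$$y_B(\sigma)=\begin{cases}1/g(u)&\text{if }B\text{ is clean and }\sigma=\sigma_B(u)\text{ for a defective }u\in B,\\(1-\varepsilon)/r&\text{if }B\text{ is clean and }\sigma\notin S_B(I),\\0&\text{if }B\text{ is not clean.}\end{cases}\tag{8}$$
By (7), every weight is at most $2/(\varepsilon r)$. The symbol of a defective item that is not weak has weight at most $(1+\varepsilon^2/2)/r$.

We verify (C1). A defective item has $y(u)=1$. An impostor lies in no clean block, so its weight is $0$. Let $x$ be any other item, and let $h$ be the number of clean blocks in which it has the symbol of a defective item. Each of these is a hit, so $h<(1-\varepsilon)r$. By (P3), fewer than $k$ of them involve a weak item. Hence
$$\begin{aligned}y(x)&\le\frac hr\left(1+\frac{\varepsilon^2}2\right)+\left(1-\frac hr\right)(1-\varepsilon)+\frac{2k}{\varepsilon r}\\&\le(1-\varepsilon)\left(1+\varepsilon+\frac{\varepsilon^2}2\right)+\frac{2k}{\varepsilon r}\ \le\ 1-\frac{\varepsilon^2}2+\frac{2k}{\varepsilon r}\ \le\ 1-\frac{\varepsilon^2}4.\end{aligned}$$

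We verify (C2). Since $\sum_By_B(S_B(I))=|I|$, it is enough to show that $\mathrm{opt}_B=y_B(S_B(I))$ in every clean block. Let $S=S_B(I)$, let $S'$ be consistent in $B$, and let $t,t'$ be as in (3). We have $r\,y_B(S'\setminus S)=(1-\varepsilon)t'$, and we compare this with $r\,y_B(S\setminus S')$.

If $t\le\eta\Lambda$, rigidity gives
$$r\,y_B(S\setminus S')\le2t/\varepsilon\le(1-\varepsilon)t'.$$

Suppose that $t>\eta\Lambda$. If $d<b^2$, there are no weak items. Otherwise $\Lambda\ge b^2$, and by (P2) and (4) the weak items contribute at most $2k/\varepsilon\le\varepsilon\eta\Lambda\le\varepsilon t$ to $r\,y_B(S\setminus S')$. In both cases
$$r\,y_B(S\setminus S')\le\left(1+\frac{\varepsilon^2}2+\varepsilon\right)t\le(1-\varepsilon)(1+3\varepsilon)t\le(1-\varepsilon)t'.$$

Thus $y_B(S')\ge y_B(S)$ for every consistent $S'$, which proves (C2). ∎

### 4.1 The Algorithm

The algorithm is shown in Figure 1. Steps 2–5 compute a candidate, and steps 6–8 try to prove it. Step 4 uses unexplained positive tests and step 5 is a version of the DD rule, both in the spirit of [3].

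> **Certified Group Test**$(n,d,\varepsilon)$
>
> 1) Draw $M$ and do all its tests in parallel.
> 2) For every block $B$, find $\hat S_B$ by exhaustive search.
> 3) $X_0\gets$ the items that have at least $(1-\varepsilon)r$ hits.
> 4) Call a block *open* if it has a positive test with no item of $X_0$. Set $X\gets X_0\cup\{x: x\text{ lies in at least }k\text{ open blocks}\}$.
> 5) $\hat I\gets$ the items $x\in X$ that are the only item of $X$ in some positive test.
> 6) If $\hat I$ is not consistent, output FAIL and halt.
> 7) Compute the weights (8), treating $\hat I$ as the defective set and $X\setminus\hat I$ as the set of impostors.
> 8) If (C1) and (C2) hold for $\hat I$ with margin $\varepsilon^2/4$, output $\hat I$. Otherwise output FAIL.

**Fig. 1.** A certifying algorithm based on a certifiable test matrix.

**Proof of Theorem 2.** We run the algorithm with a parameter $\varepsilon$ as in Section 3 that is at most $1/14$ of the one in the statement. This gives the required number of tests.

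The algorithm outputs a set only after checking that it is consistent and has a certificate. So the first property follows from Lemma 1, for any $c\le\varepsilon^2/8$.

For the second property, assume (P1)–(P4). A defective item has a hit in each of its good blocks, so $X_0$ contains all the defective items that are not weak. The non-defective items of $X_0$ are exactly the impostors.

An open block contains a defective item outside $X_0$, and this item is weak. By (P3), step 4 therefore adds no non-defective item.

Now let $u\in I$. In each of its clean blocks, the symbol of $u$ has a private row. The corresponding test contains $u$, no other defective item and no impostor. If $u\notin X_0$, all these blocks are open, and by (7) there are at least $\varepsilon r/2\ge k$ of them. So $u$ is added in step 4. It follows that $X$ consists of $I$ and the impostors.

The same tests show that step 5 keeps every defective item. It keeps no impostor, because every positive test contains an item of $I\subseteq X$. Hence $\hat I=I$, and $X\setminus\hat I$ is the set of impostors. Step 7 then computes exactly the weights in the proof of Theorem 1, and step 8 accepts. By Lemma 5 this happens with probability at least $1-n^{-c}$, for a small enough $c$.

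It remains to bound the time. Each step makes a constant number of passes over the $nr$ pairs (item, layer), in which it counts the items of the relevant sets that have each symbol in each block. Given these counts, the remaining work in one block takes constant time, since $q$ and $L$ are bounded. This includes finding $\hat S_B$, checking rigidity and computing $\mathrm{opt}_B$. There are $rK\le rn$ blocks. The weights have the common denominator $\mathrm{lcm}(1,\dots,r)/\varepsilon=e^{O(r)}$, which has $O(\log n)$ bits, so the arithmetic is exact. The total time is $O(nr)=O(n\log n)$. ∎

## 5 Open Problems

We end with three questions.

1. Suppose that only $|I|\le d$ is known and the algorithm must never be wrong. When $|I|=d-1$, it can answer only if $M$ is disjunct for $I$. For $d\to\infty$, the best known random designs for this use $(1+o(1))d\ln n/\ln^22$ tests [7, 15]. Is this constant optimal over all designs?

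2. Can the running time be made polynomial in $1/\varepsilon$? How small can $L$ be in Lemma 2, and is there a design on which $\mathrm{LP}_1$ already succeeds with $(1+\varepsilon)m^*$ tests for all $d$?

3. Our algorithm checks (C1) for every item. Is there a certifying decoder with $(1+\varepsilon)m^*$ tests that runs in time $d\log^{O(1)}n$?

## Appendix

**Proof of Lemma 3.** Let $C=4/\varepsilon$, and let $H$ be the binary entropy function in nats. Choose $\gamma\in(0,1/8)$ and then $\eta>0$ so small that
$$e^{H(\gamma)}\left(\tfrac12+2\gamma\right)^{1-\gamma}\le2^{-(1-\varepsilon/4)},\qquad(C\eta)^\gamma\le e^{-C-4}.$$
Consider the following three events.

- **(a)** Every symbol of $S$ has at least $\gamma b$ private rows.
- **(b)** For all $U\subseteq S$ and $V\subseteq[q]\setminus S$ with $1\le|U|\le\eta\Lambda$ and $|V|\le C|U|$, fewer than $\gamma b|U|$ of the draws of $U$ fall in rows drawn by $V$.
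- **(c)** No $S'$ with $T(S',G)=T(S,G)$ has $t>\eta\Lambda$ and $t'\le(1+3\varepsilon)t$.

Together they imply that $G$ is $S$-rigid. Indeed, let $S'$ have the same answers as $S$. The case $t=0$ of (3) is trivial, and the case $t>\eta\Lambda$ follows from (c). If $1\le t\le\eta\Lambda$, then by (a) the symbols of $U=S\setminus S'$ have at least $\gamma bt$ private rows. All of them must be drawn by $V=S'\setminus S$, so (b) gives $t'>Ct$. We now bound the probability that each event fails.

*Event (a).* Fix $\sigma\in S$, and call a row *free* if no other symbol of $S$ draws it. Since $L-1\ge(\Lambda-1)b/\ln2$, a given row is free with probability at least
$$(1-1/L)^{(\Lambda-1)b}\ge e^{-(\Lambda-1)b/(L-1)}\ge1/2.$$
Changing one of the at most $\Lambda b\le L$ draws changes the number of free rows by at most one. By the bounded differences inequality, there are fewer than $(1/2-\gamma)L$ free rows with probability at most $e^{-2\gamma^2L^2/(\Lambda b)}\le e^{-2\gamma^2b\Lambda}$.

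Suppose that there are at least that many. As long as $\sigma$ has drawn fewer than $\gamma b\le\gamma L$ free rows, its next draw is a new free row with probability at least $1/2-2\gamma$. So $\sigma$ ends with fewer than $\gamma b$ private rows with probability at most
$$\Pr[\mathrm{Bin}(b,\tfrac12-2\gamma)<\gamma b]\le e^{H(\gamma)b}\left(\tfrac12+2\gamma\right)^{(1-\gamma)b}\le2^{-(1-\varepsilon/4)b}.$$
Hence (a) fails with probability at most $\Lambda\left(e^{-2\gamma^2b\Lambda}+2^{-(1-\varepsilon/4)b}\right)$.

*Event (b).* Fix $U$ and $V$ with $|U|=t$. The rows drawn by $V$ form a fraction at most $Ctb/L\le C\eta$ of all the rows. The $bt$ draws of $U$ are independent of them. So the pair violates (b) with probability at most $2^{bt}(C\eta)^{\gamma bt}$. The number of pairs with $|U|=t$ is at most $\Lambda^t(q+1)^{Ct}\le e^{(C+1)bt}$. By the choice of $\eta$, (b) fails with probability at most
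$$\sum_{t\ge1}e^{-2bt}\le e^{-b}.$$

*Event (c).* Fix $S'$ with $t>\eta\Lambda$ and $t'\le(1+3\varepsilon)t$, and let $s=|S|$. For the moment, let each column of $S\cup S'$ make an independent Poisson number of draws with mean $b$. The entries of these columns are then independent. Each is zero with probability $\zeta=e^{-b/L}$, and $\zeta^\Lambda\ge1/2$. A row gives different answers for $S$ and $S'$ with probability
$$\zeta^{s-t}\left(\zeta^t+\zeta^{t'}-2\zeta^{t+t'}\right)\ge\frac12\left(1+\zeta^{t'-t}-2\zeta^{t'}\right).$$
So it gives the same answer with probability at most
$$\rho=\zeta^{t'}+\frac12\left(1-\zeta^{t'-t}\right).$$

If $t'\ge t$, then $\zeta^t\ge1/2$ gives $\rho\le\zeta^{t'}+\zeta^t(1-\zeta^{t'-t})=\zeta^t$. Therefore
$$q^{t'}\rho^L\le e^{(1-4\varepsilon)(1+3\varepsilon)bt-bt}\le e^{-\varepsilon bt}.$$
If $t'<t$, then $\zeta^{t'-t}-1\ge(t-t')b/L$ gives
$$\rho\le\zeta^{t'}\left(1-\frac{(t-t')b}{2L}\right)\le\zeta^{(t+t')/2}.$$
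Therefore, in this case too,
$$q^{t'}\rho^L\le e^{-b(t-t')/2-4\varepsilon bt'}\le e^{-\varepsilon bt}.$$

We return to the original distribution by conditioning each of the at most $3\Lambda$ columns to make exactly $b$ draws. By Stirling's formula this event has probability at least $(e\sqrt b)^{-3\Lambda}$. There are at most $2^\Lambda$ choices of $S\setminus S'$, at most $2\Lambda+1$ values of $t'$, and at most $q^{t'}$ choices of $S'\setminus S$ for each value. Hence, for large $b$, (c) fails with probability at most
$$2^\Lambda(2\Lambda+1)(e\sqrt b)^{3\Lambda}e^{-\varepsilon\eta b\Lambda}\le e^{-\varepsilon\eta b\Lambda/2}.$$

Finally, put $\kappa=\min\{\gamma^2,\varepsilon\eta/4\}$. For large $b$ and $1\le\Lambda\le3b^2$,
$$\Lambda2^{-(1-\varepsilon/4)b}+e^{-b}\le2^{-(1-\varepsilon/2)b},\qquad\Lambda e^{-2\gamma^2b\Lambda}+e^{-\varepsilon\eta b\Lambda/2}\le e^{-\kappa b\Lambda}.$$
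Adding the three failure probabilities proves the lemma. ∎
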